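# One-vs-Rest Multiclass Classification Is as Hard as Learning Intersections of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A *one-vs-rest* method fits the score of each class without knowing how the remaining examples are divided among the other classes. Long and Servedio showed that some consistent one-vs-rest losses, minimized over linear scoring functions, misclassify a fifth of a linearly separable source. We determine what it would take to repair this with any loss, any scoring functions and any training algorithm.

Our main result is that a one-vs-rest learner that is right even 1% of the time on all linearly separable sources with $O(r)$ classes yields a nonuniform PAC learner for intersections of $r$ halfspaces. The converse is easy, so the two problems are equivalent. Under the Learning With Errors assumption, every polynomial-time one-vs-rest method therefore has error above 99% on some source that stochastic gradient descent on the Crammer–Singer loss learns in polynomial time. Without assumptions, we prove the same failure for every one-vs-rest method with linear scores, and a $d^{\Omega(k)}$ statistical query lower bound for $k$ classes in sufficiently large dimension $d$. The lower bounds persist when the classes are split into only a constant number of groups, each trained jointly.

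## 1. Introduction

A multiclass classifier usually consists of scoring functions $h_1,\dots,h_k$, and it labels $x$ with $\operatorname{argmax}_z h_z(x)$. The scores can be trained against one another, as with the loss of Crammer & Singer (2001),
$$L_{CS}(y,s_1,\dots,s_k)=\max\Big\{0,\;1-s_y+\max_{z\ne y}s_z\Big\}.$$
They can also be trained separately, as with a *decoupled* loss
$$L(y,s_1,\dots,s_k)=\sum_{z=1}^k\phi_z(1_{y=z},s_z).\tag{1}$$
The second approach, one-vs-rest, is easy to parallelize. It is consistent for many choices of $\phi_z$ (Zhang, 2004), and Rifkin & Klautau (2004) argued that with good binary learners it is as accurate as any alternative.

Long & Servedio (2013) found a gap between the two approaches. With linear scores, minimizing $L_{CS}$ drives the error to zero on every linearly separable source. A family of smooth convex decoupled losses lacks this property, and the logistic and quadratic ones can have error $1/5$. They attributed the difference to the competition among the scores in $L_{CS}$.

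**Is competition necessary?** The fault could instead lie with those particular losses, or with the restriction to linear scores. Later work gives some support to this view. The limitations of one-vs-rest studied by Daniely et al. (2012) also concern linear binary classifiers. Zhang & Agarwal (2020) showed that one-vs-rest losses succeed on separable sources if one uses certain piecewise linear scores, whose weights are shared across classes. Beygelzimer et al. (2019) gave a kernel under which every class becomes separable from the rest, at a cost superpolynomial in the inverse margin.

With unlimited computation, one-vs-rest certainly works. Each class is an intersection of $k-1$ halfspaces and can be learned from polynomially many examples. The question is whether any *efficient* one-vs-rest method works.

**Why hard binary problems do not settle the question.** Intersections of halfspaces are hard to learn under cryptographic assumptions (Klivans & Sherstov, 2009; Daniely & Vardi, 2021; Tiegel, 2024). But a one-vs-rest method need not solve its binary problems. Suppose that each of the first $k-1$ classes is cut out by its own halfspace, and the last class takes what remains. The first $k-1$ learners can output indicator functions, and the last, which faces an intersection of halfspaces, can output the constant $1/2$.

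Nor can we make every binary problem look like noise, since two classes separated by a margin cannot both have the same mean as the whole population. Finally, the scores need not be informative one at a time: adding one wild function to all of them changes no prediction. Learners that share a training set might coordinate in such a way.

**Our results.** We show that, in the worst case, none of this freedom helps. Fix any $\epsilon>0$.

- A one-vs-rest learner with accuracy $\epsilon$ on all separable sources with $O(r)$ classes gives a nonuniform learner for intersections of $r$ halfspaces (Theorem 6). In particular, an efficient method for a large enough constant number of classes would learn intersections of two halfspaces.
- Under Learning With Errors (LWE), no polynomial-time one-vs-rest learner has accuracy $\epsilon$ on all separable sources, even with inverse-polynomial margin (Corollary 10). This covers kernel machines, boosting, and a separate deep network for each class.
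- With linear scores, no one-vs-rest method reaches accuracy $\epsilon$, whatever its running time (Theorem 11). This extends the negative result of Long and Servedio to all decoupled losses with terms bounded below, and raises the error from $1/5$ to $1-\epsilon$.
- With arbitrary scores, one-vs-rest has statistical query complexity $d^{\Omega(k)}$ for $k\le d^{1/4}$ (Theorem 13).

The learners may share their training items and their random bits. They may even be merged into a constant number of groups with full competition inside each group. We know of no earlier computational separation between joint training and unrestricted one-vs-rest methods for linear multiclass classification.

## 2. Preliminaries

### 2.1. Basics

A *source* is a distribution over $\{0,1\}^d\times[k]$. Class $z$ *beats* class $z'$ at $x$ if $h_z(x)>h_{z'}(x)$, or if the scores are equal and $z<z'$. The predicted class is the one that beats all others.

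**Definition 1.** *A source is $(d,k,B)$-separable if there are $w_1,\dots,w_k\in\{-B,\dots,B\}^d$ such that $w_y\cdot x\ge w_z\cdot x+1$ for every $(x,y)$ in its support and every $z\ne y$.*

**Definition 2.** *$\mathrm{INT}(n,r,B)$ is the class of sets $\{x\in\{0,1\}^n: g_1(x)\le0,\dots,g_r(x)\le0\}$, where each $g_i$ is affine and has integer coefficients, including the constant term, in $[-B,B]$.*

*It is learnable to error $\eta$ in size $S$ if some randomized circuit of size $S$ does the following for every target set and every distribution. Given independent labeled examples and a fresh point, it mispredicts the label of that point with probability at most $\eta$.*

Circuit size includes the input gates.

### 2.2. Different kinds of independent training

Split $[k]$ into its residue classes modulo $m$, which we call *shards*. The *censored label* of $(x,y)$ for a shard is $y$ if $y$ belongs to the shard, and $\bot$ otherwise.

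**Definition 3.** *An $m$-shard learner has one procedure for each shard. All procedures receive the same random bits and the same training items. Each receives only its own censored labels. Given a test item, each outputs a score for every class in its shard. A one-vs-rest learner is a $k$-shard learner.*

*The accuracy of the learner is the probability, over the random bits, the training set and the test example, that the predicted class is correct.*

A one-vs-rest learner is also an $m$-shard learner for every $m$. Minimizing (1) over scoring functions with no shared parameters is a one-vs-rest method. When we measure size or running time, scores are rational numbers, and we count both training and evaluation.

We use two variants in Section 6. With *population access*, each procedure is given the exact distribution of the item and its censored label. With *statistical queries* of tolerance $\tau$ (Kearns, 1998), it sees no examples. Instead it adaptively asks for expectations of $[-1,1]$-valued functions under that distribution, and receives answers that are correct to within $\tau$.

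## 3. Two ways to learn a separable source

Both of the following facts are standard.

**Proposition 4.** *On a $(d,k,B)$-separable source, $N$ steps of averaged stochastic gradient descent on $L_{CS}$ give linear scores with expected error at most $Bd\sqrt{2k/N}$.*

**Proof:** The weights in Definition 1 have zero loss and Frobenius norm at most $B\sqrt{dk}$. The loss is convex in the weights, and its subgradients have norm at most $\sqrt{2d}$. With a suitable step size, the expected excess loss of the averaged iterate is at most the product of these two bounds divided by $\sqrt N$ (Shalev-Shwartz & Ben-David, 2014, Theorem 14.8). Finally, $L_{CS}\ge1$ on every mistake. □

**Proposition 5.** *If $\mathrm{INT}(d,k-1,2B)$ is learnable to error $\eta/k$ in size $S$, then a one-vs-rest learner of size $O(kS)$ has accuracy at least $1-\eta$ on every $(d,k,B)$-separable source.*

**Proof:** On the support, $y=z$ exactly when $(w_{z'}-w_z)\cdot x+1\le0$ for all $z'\ne z$. Let $h_z(x)\in\{0,1\}$ be the prediction for this set. All $k$ predictions are right with probability at least $1-\eta$. □

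## 4. A reduction from intersections of halfspaces

Our main result is a converse to Proposition 5 that needs only a little accuracy.

**Theorem 6.** *For every $\epsilon>0$ there are integers $m$ and $C$ such that the following holds for all $n,r,B\ge1$. Suppose that an $m$-shard learner of size $S$ has accuracy at least $\epsilon$ on every $(Cn,\,Cr,\,(2nrB)^C)$-separable source. Then for every $\eta>0$, $\mathrm{INT}(n,r,B)$ is learnable to error $\eta$ in size $\mathrm{poly}(S,1/\eta)$. The polynomial depends only on $\epsilon$.*

The reduction preserves the dimension, the number of halfspaces and $\log(2nrB)$ up to constant factors. So the equivalence holds for constantly many classes as well as for polynomially many, and for polynomial weights as well as for exponential ones.

The proof has three steps. In (I) we build sources in which the shards play a card game, and each card is hidden by an intersection of halfspaces. In (II) we show that an accurate learner must be sensitive to its rivals' hidden cards. In (III) we turn that sensitivity into a learning algorithm.

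### (I): The sources

Fix a prime $p$ with $6/\sqrt p\le\epsilon$. The *players* are the $m=p^3$ points of $\mathbf F_p^3$, and we identify them with the shards. Each affine line contains $p$ players. Each player lies on $D=p^2+p+1$ lines, and two players lie on exactly one common line.

Let $F$ be the set of pairs $(\ell,v)$ in which $\ell$ is a line and $v\in\ell$. A *card* is a vector $c\in[p+1]^F$. The number $K$ of cards depends only on $\epsilon$.

A *deal* consists of a uniformly random line $\ell$ and an independent uniformly random $\rho\in[p]^F$. Each player $v\in\ell$ holds the card
$$c_v=\rho+e_{(\ell,v)},$$
where $e_{(\ell,v)}$ is a standard basis vector. Players outside $\ell$ hold no card.

A *rule* $J$ chooses a winner $J(\ell)\in\ell$ for each line. It gives each card the value
$$\mathrm{val}_J(c)=\sum_{\ell'}c(\ell',J(\ell')).$$
In every deal, every $v\in\ell$ satisfies
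$$\mathrm{val}_J(c_v)=\mathrm{val}_J(\rho)+1_{v=J(\ell)}.\tag{2}$$
So the winner always holds the most valuable card, although a single card says almost nothing about the line. This is a multidimensional version of a paradox recounted by Littlewood (1953), in which players see consecutive numbers and cannot tell whose is larger.

**Definition 7.** *A lock is a tuple $(g_1,\dots,g_r,\mathcal D^+,\mathcal D^-)$. The $g_i$ are as in Definition 2. The distribution $\mathcal D^-$ is supported on the set where all $g_i\le0$, and $\mathcal D^+$ is supported on its complement.*

Give each player $v$ a lock $(g_{v,1},\dots,g_{v,r},\mathcal D_v^+,\mathcal D_v^-)$, and put
$$\hat g_{v,i}=(r+1)g_{v,i}-i.$$
At each point, $\hat g_{v,1},\dots,\hat g_{v,r}$ are distinct nonzero integers, and $\hat g_{v,i}>0$ exactly when $g_{v,i}>0$. Their values and coefficients are smaller in absolute value than $\Lambda=(r+1)(n+2)B$.

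Given the locks and a rule $J$, the source $P_J$ generates an example as follows.

1. Draw a deal.
2. For each player $v$ and card $c$, independently draw a *block* $x_{v,c}\in\{0,1\}^n$. Use $\mathcal D_v^+$ if $v$ holds $c$, and $\mathcal D_v^-$ otherwise. The $K$ blocks of $v$ form its *slot*. The item $x$ consists of all slots and one coordinate equal to 1.
3. The classes in shard $v$ are the triples $(v,c,i)$ with $c$ a card and $i\in[r]$. The *candidate* of a player $v$ holding $c$ is $z_v=(v,c,i)$, where $i$ maximizes $\hat g_{v,i}(x_{v,c})$. The label is $z_{J(\ell)}$.

We pad with zero coordinates and unused classes to reach dimension $Cn$ and $Cr$ classes.

**Lemma 8.** *For a large enough $C$ depending only on $\epsilon$, every $P_J$ is $(Cn,Cr,(2nrB)^C)$-separable.*

**Proof:** Give unused classes the score 0, and give class $(v,c,i)$ the linear score
$$\Lambda^{\mathrm{val}_J(c)}\,\hat g_{v,i}(x_{v,c}).$$
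If $v$ does not hold $c$, this score is negative. By (2), the label has score at least $\Lambda^{\mathrm{val}_J(\rho)+1}$, while every class of another player has a smaller score. The winner's other classes have smaller scores by the choice of $i$.

All scores are integers, so the margin is at least 1. The construction uses $mKn+1$ coordinates and $mKr$ classes, and $\mathrm{val}_J$ is bounded in terms of $p$ alone. □

(Geometric scaling is the usual way to write a decision list with linear scores; see, for example, Diakonikolas et al., 2026.)

### (II): An accurate learner notices its rivals

From now on, the winners $J(\ell)$ are independent and uniform. The *view* of player $v$ is the vector
$$b_v=(1_{J(\ell)=v})_{\ell\ni v}.$$
It consists of $D$ independent bits, each equal to 1 with probability $1/p$. We call an independent draw from this distribution a *fresh view*.

Deals and items are generated without reference to $J$. The censored labels of shard $v$ depend on $J$ only through $b_v$: the censored label is $z_v$ if $v\in\ell$ and $b_v(\ell)=1$, and is $\bot$ otherwise.

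For each class $z$ of shard $v$ and *every* possible view $b$, we can therefore define $h_z^b$ to be the scoring function that shard $v$ produces when its labels are computed from $b$. The training deals, training items and random bits are the same for all $b$.

In this step we use only the following facts. The locks and the family $(h_z^b)$, which may both be random, are together independent of $J$. Given the locks and $J$, the test example is drawn afresh from $P_J$. Shard $v$ scores it with the functions $h_z^{b_v}$. Let $\alpha$ be the resulting accuracy, averaged over everything.

Put $R=\lfloor\sqrt p\rfloor$. For $j=0,\dots,p-1$, define *experiment $j$* as follows.

1. Draw the locks and the family. Draw a deal $(\ell,\rho)$ and a uniformly random $v\in\ell$.
2. Take away the cards of the first $j$ players of $\ell\setminus\{v\}$, in a fixed order. Generate a test item $x$ from the remaining cards, and let $z$ be the candidate of $v$.
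3. Draw fresh views $b^0,\dots,b^R$ for $v$, and then set $b^0(\ell)=1$.

Let $\pi_j$ be the probability, in experiment $j$, of the event
$$h_z^{b^0}(x)>h_z^{b^t}(x)\quad\text{for all }t=1,\dots,R.\tag{3}$$
This event involves the procedure of only one shard.

**Lemma 9.** $\alpha\le\pi_0-\pi_{p-1}+5/\sqrt p$.

**Proof:** We first show that
$$\alpha\le\pi_0+2R/p.\tag{4}$$
Draw $J$ and a test example. Let $v=J(\ell)$ and $b^0=b_v$, and draw fresh views $b^1,\dots,b^R$. This has the distribution of experiment 0. Condition on the locks, the family, the test deal and the test item. The rule $J$ is still uniform.

For $u\in\ell$, let $b_u^-$ be $b_u$ with its $\ell$-th bit set to 0. No line other than $\ell$ contains two players of $\ell$. So the vectors $b_u^-$, for $u\in\ell$, are independent of each other and of $v$. For $u\ne v$ we have $b_u=b_u^-$.

Say that $u$ *leads with $b$* if its candidate, scored with view $b$, beats the candidate of every other $u'\in\ell$, scored with view $b_{u'}^-$. At most one player $u$ leads with $b_u^-$. A fresh view for $u$ has $\ell$-th bit 1 with probability $1/p$. Otherwise it has the same distribution as $b_u^-$, and both are independent of the other $b_{u'}^-$. Hence
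$$\Pr[v\text{ leads with a fresh view}]\le\frac1p\sum_{u\in\ell}\Big(\frac1p+\Pr[u\text{ leads with }b_u^-]\Big)\le\frac2p.$$
If the prediction is correct, then $v$ leads with $b^0$. If (3) also fails, then $v$ leads with one of $b^1,\dots,b^R$. A union bound gives (4).

Next we show that
$$\pi_{p-1}\le\frac1p+\frac1{2\sqrt p}+\frac1{R+1}.\tag{5}$$
In experiment $p-1$, the only card is $\rho+e_{(\ell,v)}$. For each $(\ell,v)$, its distribution is at total variation distance $1/p$ from that of $\rho$. So at a cost of $1/p$ we may give $v$ the card $\rho$ instead. Now, given $v$, the family, the item $x$ and the candidate $z$ are together independent of $(\ell,b^0,\dots,b^R)$.

Given $v$, the line $\ell$ is uniform among the $D$ lines through $v$. Thus $b^0$ has density $p|b|/D$ with respect to a fresh view $b$, where $|b|$ counts the ones. Its total variation distance from a fresh view is
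$$\frac12\,\mathbf E\left|\frac{p|b|}D-1\right|\le\frac12\sqrt{\frac pD}\le\frac1{2\sqrt p}.$$
At this cost we may take $b^0$ to be fresh as well. The $R+1$ scores in (3) are then exchangeable, so (3) has probability at most $1/(R+1)$. This proves (5).

The right side of (5) plus $2R/p$ is at most $5/\sqrt p$, and the lemma follows. □

### (III): Learning an intersection of halfspaces

Let $N$ be the number of training examples that the learner uses. A *tester* receives $(N+1)K$ independent samples from each distribution of an unknown lock, together with one challenge point, and outputs a bit. Its *advantage* is its probability of outputting 1 on a challenge from $\mathcal D^+$, minus that probability on a challenge from $\mathcal D^-$.

Let $\Pi$ be any finitely supported distribution over locks, and draw the players' locks independently from $\Pi$. By the hypothesis of the theorem and Lemma 8, $\alpha\ge6/\sqrt p$. Lemma 9 then gives $\pi_0-\pi_{p-1}\ge1/\sqrt p$.

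Define a tester $T_\Pi$ as follows. It picks $j\in\{0,\dots,p-2\}$ uniformly, and draws $\ell$, $\rho$ and $v$ as in experiment $j$. Let $u$ be the $(j+1)$-st player of $\ell\setminus\{v\}$. The tester assigns the unknown lock to $u$ and draws the other locks from $\Pi$.

It then runs experiment $j$, generating the training deals itself. It fills the blocks of slot $u$ from its samples, except that it puts the challenge in block $(u,c_u)$ of the test item. It outputs 1 if (3) holds.

The tester never needs the halfspaces of the unknown lock. It runs only the procedure of shard $v$, and it computes that shard's labels and candidate from the deals, the views and the lock of $v$.

Suppose that the unknown lock is drawn from $\Pi$. A challenge from $\mathcal D^+$ gives experiment $j$, and a challenge from $\mathcal D^-$ gives experiment $j+1$. So the average advantage of $T_\Pi$ is
$$\frac{\pi_0-\pi_{p-1}}{p-1}\ge\gamma,\qquad\text{where }\gamma=p^{-3/2}.\tag{6}$$

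We remove the dependence on $\Pi$ by minimax and sampling, as in Lipton & Young (1994). Fix all of the tester's own random choices so that its average advantage stays at least $\gamma$. Hardwire the blocks and labels that they determine. What remains is $R+1$ copies of one shard's procedure and $R$ comparisons. It belongs to a finite set $\mathcal T$ of deterministic circuits of size $\mathrm{poly}(S)$, and $\mathcal T$ does not depend on $\Pi$.

Each lock defines a vector of advantages in $\mathbf R^{\mathcal T}$. We have shown that the convex hull of these vectors misses the open set where all coordinates are below $\gamma$. A separating hyperplane gives a distribution over $\mathcal T$ whose advantage is at least $\gamma$ on *every* lock.

The circuits have $\mathrm{poly}(S)$ input bits. By Hoeffding's inequality and a union bound over all inputs, some list of $\mathrm{poly}(S)$ circuits matches the acceptance probability of this distribution to within $\gamma/4$ on every input. Choosing a random member of the list gives one tester $T$ of size $\mathrm{poly}(S)$ with advantage at least $\gamma/2$ on every lock.

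Now take a target in $\mathrm{INT}(n,r,B)$ and a distribution on $\{0,1\}^n$. If the probability of the target differs from $1/2$ by more than $\gamma/16$, a constant hypothesis has accuracy at least $1/2+\gamma/16$.

Otherwise, conditioning on the target and on its complement gives a lock. We can sample both of its distributions from labeled examples. Fixing the samples and coins of $T$ gives a hypothesis for the complement of the target. Its advantage is at most 1 and has mean at least $\gamma/2$, so it is at least $\gamma/4$ with probability at least $\gamma/4$. Such a hypothesis has accuracy at least
$$\frac12+\frac\gamma8-\frac\gamma{16}=\frac12+\frac\gamma{16}.$$

Repeating this and testing the hypotheses and both constants on fresh examples gives, with any desired confidence, a hypothesis of accuracy $1/2+\gamma/32$ under every distribution. Schapire (1990) showed that any such weak learner can be converted, as a black box and with polynomial overhead, into one with error $\eta$. This completes the proof of Theorem 6. □

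## 5. Polynomial-time learners

Theorem 6 transfers hardness results for intersections of halfspaces to one-vs-rest. For example, Daniely & Vardi (2021) show that intersections of $\omega(1)$ halfspaces are hard to learn if there are local pseudorandom generators with polynomial stretch. If these generators are secure against circuits, then $\omega(1)$ classes already defeat one-vs-rest.

When $\Pi$ can be sampled efficiently, the tester $T_\Pi$ is a uniform algorithm. We use this with the following assumption.

**LWE assumption.** There are a polynomially bounded modulus $q=q(n)\ge3$ and an efficiently samplable distribution of integers $\xi\in[-q/8,q/8]$ with the following property. For uniform $s\in\mathbf Z_q^n$, no randomized polynomial-time algorithm has non-negligible advantage in distinguishing independent samples $(a,\;a\cdot s+\xi\bmod q)$, with $a$ uniform, from uniform samples.

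Regev (2009) derived this from the worst-case quantum hardness of approximating lattice problems within polynomial factors. Truncating his noise distribution at $q/8$ changes it negligibly.

**Corollary 10.** *Assume LWE. For every $\epsilon>0$ there is an $m$ such that the following holds for every $m$-shard learner with running time $\mathrm{poly}(d,k,B)$. For all large $n$, there is a $(d,k,B)$-separable source with $d,k,B\le\mathrm{poly}(n)$ on which its accuracy is below $\epsilon$.*

**Proof:** We use essentially the encoding of Klivans & Sherstov (2009). Represent elements of $\mathbf Z_q$ by $0,\dots,q-1$. Write a pair $(a,\beta)\in\mathbf Z_q^n\times\mathbf Z_q$ as the list of its bits and their pairwise products.

For a secret $s$, let $\mathcal D^+$ be the LWE distribution, and let $\mathcal D^-$ be the same with $\lfloor q/2\rfloor$ added to $\beta$ modulo $q$. The integer $t=\beta-a\cdot s$ is a linear function of the bits, and $|t|\le nq^2$. It is within $q/8$ of a multiple of $q$ under $\mathcal D^+$, and never under $\mathcal D^-$.

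For each integer $i$ with $|i|\le nq^2$ that is within $q/8$ of a multiple of $q$, take the function $1-(t-i)^2$. These functions are affine in our representation. They form a lock with polynomially bounded parameters. Let $\Pi$ be the distribution of this lock for uniform $s$.

If the conclusion fails for infinitely many $n$, then (6) holds for those $n$, and $T_\Pi$ runs in polynomial time. Given unknown samples, use them to build the tester's two sample lists and a challenge of random sign, adding $\lfloor q/2\rfloor$ where needed. For LWE samples, the tester guesses the sign with probability at least $(1+\gamma)/2$. For uniform samples, its input is independent of the sign. This contradicts the assumption. □

By Proposition 4, joint training learns the same sources in polynomial time. In particular, some sharing of label information across classes, such as the tied weights of Zhang & Agarwal (2020), is needed in any efficient repair.

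A sparse pattern of competition does not help either. Suppose that the procedure for class $z$ sees the labels in a prescribed, efficiently computable set $N(z)\ni z$, and sees $\bot$ for the others. If these sets have average size $\Delta$, Turán's theorem gives at least $k/(2\Delta)$ classes none of which sees another, and a greedy algorithm finds them. On sources that use only these classes, the method is one-vs-rest. So Corollary 10 also rules out $\Delta\le k^{1-\delta}$ for each fixed $\delta>0$.

## 6. Lower bounds without assumptions

We first return to linear scoring functions.

**Theorem 11.** *For every $\epsilon>0$ there are $m,d,k,B$ and a finite set of $(d,k,B)$-separable sources with the following property. Every $m$-shard learner that outputs affine scoring functions has accuracy below $\epsilon$ on one of them, even with population access and unlimited computation.*

**Proof:** Let $n=p^4$, and give every player the same lock. Its distributions $\mathcal D^+$ and $\mathcal D^-$ are uniform on the strings of odd and even parity. For each odd string $a$ it has the affine function $1-\mathrm{dist}(\cdot,a)$, where $\mathrm{dist}$ is Hamming distance. The sources are the $P_J$. The distribution seen by shard $v$ is determined by $b_v$, so Lemma 9 applies with population access too.

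Experiments $j$ and $j+1$ differ only in the parity of one block of the test item. Fix everything else. The block is not in slot $v$, so the candidate $z$ is fixed. As a function of the block, the indicator $f$ of (3) is therefore a conjunction of $R$ halfspaces.

A halfspace on $\{0,1\}^n$ has total influence at most $\sqrt n$ (O'Donnell, 2014, Chapter 2). That is, it differs at the two ends of a uniformly random edge of the cube with probability at most $1/\sqrt n$. The ends of such an edge have distributions $\mathcal D^+$ and $\mathcal D^-$. Hence
$$|\mathbf E_{\mathcal D^+}f-\mathbf E_{\mathcal D^-}f|\le R/\sqrt n\le p^{-3/2}.$$
Summing over $j$ gives $\pi_0-\pi_{p-1}<1/\sqrt p$. By Lemma 9, the accuracy averaged over $J$ is below $6/\sqrt p\le\epsilon$. □

**Corollary 12.** *With $d$ and $k$ as in Theorem 11, let $L$ be any loss of the form (1) in which each $\phi_z$ is real-valued and bounded below. There is a linearly separable source on which, for every $\delta>0$, some linear scores come within $\delta$ of the infimum of the expected loss over linear scores and have error above $1-\epsilon$.*

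**Proof:** For each class, choose a linear function within $\delta/k$ of optimal for its own term, using only its censored distribution. This is a one-vs-rest learner, so it has accuracy below $\epsilon$ on some $P_J$. There are finitely many rules $J$, so one of them works for arbitrarily small $\delta$. □

In the terminology of Long & Servedio (2013), no such loss is realizable $H$-consistent for linear functions with these $d$ and $k$. Convexity and smoothness play no role.

Our last result allows arbitrary scoring functions. It applies, for example, to gradient methods that use bounded gradients only through approximations to their expectations. The proof is in Appendix A.

**Theorem 13.** *For every $\epsilon>0$ there are $m$ and $C$ such that the following holds for all $1\le r\le n$. Suppose that an $m$-shard learner makes at most $Q\ge1$ statistical queries of tolerance $\tau\le1$. If it has accuracy at least $\epsilon$ on every $(Cn^2,Cr,(2n)^C)$-separable source, for all valid answers, then*
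$$\frac Q\tau\ge\frac1C\binom nr^{1/2}.$$

For fixed $\epsilon$, this is $d^{\Omega(k)}$ when $r=O(\sqrt n)$. It is $2^{\Omega(\sqrt d)}$ when $r=\lfloor n/2\rfloor$.

## 7. Conclusion

Linearly separable multiclass data is easy to learn when the scores compete. Without competition, achieving any constant accuracy is as hard as learning intersections of halfspaces. The gap found by Long and Servedio therefore comes from training the classes independently. Under LWE, no efficient choice of loss, scoring functions or optimizer closes it.

These are worst-case results, and our constants grow at least exponentially in $1/\epsilon$. They do not apply to networks whose shared layers are trained on all the labels. We leave open whether an efficient one-vs-rest method exists for uniformly distributed items on the sphere, the setting of the experiments of Long and Servedio. We also leave open whether long, dense output codes face the same obstacle.

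## A. Proof of Theorem 13

Each player $u$ independently chooses a uniformly random $r$-element set $I_u\subseteq[n]$. A block lists $n$ bits and their pairwise products. Let $t$ be the sum of the bits indexed by $I_u$. Under $\mathcal D_u^+$ and $\mathcal D_u^-$, the $n$ bits are uniform conditioned on $t$ being odd and even, respectively. The functions $1-(t-i)^2$ for odd $i\le r$, repeated as needed, complete the lock. Lemma 8 gives the stated parameters.

Call a slot *scrambled* if its $nK$ underlying bits are uniform and independent of everything else. We use the standard Fourier argument for parities. Fix which card, if any, $u$ holds. Relative to a scrambled slot, the density of slot $u$ is
$$\prod_c\big(1\pm\chi_{I_u}(x_{u,c})\big),$$
where $\chi_I$ is the parity character and the signs are fixed. This equals 1 plus a signed sum of $2^K-1$ characters. Different sets $I_u$ give disjoint sets of characters.

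By the Cauchy–Schwarz inequality and Parseval's identity, every fixed function $\psi$ of the slot with $|\psi|\le1$ satisfies
$$\mathbf E_{I_u}\big|\mathbf E_{\text{true}}\psi-\mathbf E_{\text{scrambled}}\psi\big|\le\delta,\qquad\text{where }\delta=2^{K/2}\binom nr^{-1/2}.\tag{7}$$

For a player $v$ and a view $b$, define the *ideal run* of shard $v$. It answers each query with its exact expectation when labels are computed from $b$ and all slots except that of $v$ are scrambled. We stop it, with an arbitrary output, if it exceeds $Q$ queries. Let $h_z^b$ be its output. The ideal run depends only on $b$, $I_v$ and the random bits.

Fix $J$, $I_v$ and the random bits. Every query of the ideal run with view $b_v$ is then fixed. Scramble the other slots one at a time. For slot $u$, apply (7) after conditioning on the deal and the remaining slots, which are independent of $I_u$. This shows that the ideal and true answers to the query differ by at most $m\delta$ in expected absolute value.

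By Markov's inequality and a union bound, all ideal answers of all shards are valid, except with probability $m^2Q\delta/\tau$. Let the oracle give the ideal answer when it is valid, and the true answer otherwise. Except with that probability, the learner outputs the functions $h_z^{b_v}$.

Now apply Lemma 9 to the family $(h_z^b)$. The event (3) depends on the sets $I_u$, for $u\ne v$, only through the test item. By (7), scrambling all test slots except that of $v$ changes its probability by at most $m\delta$. After scrambling, experiments $0$ and $p-1$ coincide. Thus $\pi_0-\pi_{p-1}\le2m\delta$.

The learner's average accuracy is therefore at most
$$\frac5{\sqrt p}+2m\delta+\frac{m^2Q\delta}\tau\le\frac5{\sqrt p}+\frac{3m^2Q\delta}\tau.$$
It is at least $\epsilon\ge6/\sqrt p$, so $Q/\tau\ge1/(3m^2\delta\sqrt p)$. Enlarging $C$ completes the proof. □
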